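# An Exact Feedback Particle Filter for Subelliptic Signals with Singular Priors on Non-Compact Matrix Lie Groups of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the existence of an exact feedback particle filter (FPF) on a connected matrix Lie group. Zhang, Taghvaei and Mehta proved exactness under the hypothesis that the gain is admissible, taking the particle process as given. Here a gain is constructed for which the mean-field FPF has a weak solution that is unique in law and exact, with no hypothesis on the posterior. The group may be compact, or non-compact of dimension at least three, such as $SE(2)$ or $SE(3)$. The model must be smooth and non-explosive, with bracket-generating noise and a drift in the span of the noise fields and their first brackets. The prior is arbitrary, apart from a moment condition that is void for bounded coefficients. The gain solves the usual divergence equation but is not in general a gradient. For left-invariant noise, the bracket condition is shown to be necessary within this class of drifts if all priors are to be allowed.

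## I. Introduction

Pose estimation for vehicles and robots leads to filtering problems on the non-compact groups $SE(2)$ and $SE(3)$. The prior in such problems is often singular: it may be a list of candidate poses, or be carried by a road network. It may also have heavy tails. The FPF represents the posterior by unweighted particles with continuous paths, so it must carry mass through regions where the posterior is almost zero. The gain is very large there, and it is unclear whether the particles can be started at all, or kept from reaching infinity.

### A. Problem Statement

Let $G$ be a connected matrix Lie group of dimension $d$ with Lie algebra $\mathcal G$. On a fixed interval $[0,T]$, the model is that of [1]:

$$
dX_t=X_tV_0(X_t)\,dt+X_tV_\alpha(X_t)\circ dB_t^\alpha,\qquad dZ_t=h(X_t)\,dt+dW_t. \tag{1}
$$

The maps $V_0,\dots,V_r:G\to\mathcal G$ and $h:G\to\mathbb R^m$ are smooth. The standard Wiener processes $B,W$ and the state $X_0\sim\pi_0^*$ are independent. Repeated indices $\alpha=1,\dots,r$ and $j=1,\dots,m$ are summed.

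Let $\mathcal Z_t$ be the completed observation filtration and $\pi_t^*$ the conditional law of $X_t$. Identify $V_\alpha$ with the vector field $xV_\alpha(x)$, and put $L=V_0+\frac12\sum_\alpha V_\alpha^2$. Then $\pi^*$ solves the Kushner–Stratonovich equation

$$
d\pi_t(f)=\pi_t(Lf)\,dt+\pi_t(\eta_jf)\,dI_t^j,\qquad f\in C_c^\infty(G), \tag{2}
$$

where $\hat h=\pi_t(h)$, $\eta=h-\hat h$ and $dI_t=dZ_t-\hat h\,dt$. The task is to construct a feedback-controlled copy of the signal whose conditional law is $\pi_t^*$ for every $t$.

### B. Literature Review

The FPF was introduced in [2] and extended to Lie groups in [1]. Theorem 1 of [1] states that the filter is exact if its gain and control are admissible. Admissibility is derived there from an assumed spectral gap of the posterior, uniform in time. Solvability of the particle equation is not addressed.

In Euclidean space, the Poisson equation for the gain is analyzed in [3], [4] through Poincaré inequalities, for priors with densities. The superposition principle of [5] produces particles from a stochastic Fokker–Planck equation. It requires integrable coefficients, which can fail here for every gain (Remark 1). Recent work on pose estimation, such as [6], concerns the numerical computation of the gain.

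Several ingredients below are borrowed. Crisan and Xiong [7] obtained a feedback by dividing a Newtonian flux by the density. The freedom to add a divergence-free flux is discussed in [4], [8]. The transfer of mass between charts follows [9], [10], and the choice of a separating hypersurface is in the spirit of [11]. The maximal inequality adapts the forward–backward martingale method of [12], [13]. Smoothness of the posterior under a bracket condition is known [14], and is reproved here with the bounds needed near $t=0$.

### C. Overview of the Paper

The paper makes three contributions.

- **Exactness without admissibility.** If $G$ is compact or $d\ge3$, and Assumptions 1 and 2 below hold, a suitable gain yields an FPF that exists, is unique in law, and is exact (Theorem 1). No density, connected support or spectral gap is assumed.

- **Barriers against explosion.** For $d\ge3$, the flux through a distant hypersurface is rerouted along a thin tube to a small ball. The posterior has enough mass in this ball to carry the flux slowly. This confines the particles without any estimate of the density at infinity (Proposition 3).

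- **Necessity of the bracket condition.** Suppose that left-invariant noise fields generate a proper subalgebra containing the values of the drift, and that the drift and a non-constant $h$ are bounded. Then some two-point prior admits no exact FPF (Theorem 2).

As in Theorem 1 of [1], these results concern the mean-field filter. Approximation of the gain from finitely many particles is not considered.

### D. Organization of the Paper

Sec. II collects notation and known results. Sec. III states the theorems and the steps of the construction, and Sec. IV applies them to pose estimation. All longer proofs are in the appendices.

## II. Mathematical Preliminaries

### A. Notation

Fix a left-invariant metric, with gradient $\operatorname{grad}$ and volume $dx$. Formal adjoints in $L^2(dx)$ are marked by $\dagger$, and $\|\cdot\|_1$ is the $L^1$ norm.

A vector field given as $\xi=\xi_\alpha V_\alpha$ is called *horizontal*, and $|\xi|$ then denotes the Euclidean norm of its coefficients. The vector $\nabla f=(V_1f,\dots,V_rf)$ is also regarded as a horizontal field. For a positive density $\rho$, put $\operatorname{div}_\rho Y=\rho^{-1}\operatorname{div}(\rho Y)$. The generator splits as

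$$
L=A+D,\qquad A=-\tfrac12V_\alpha^\dagger V_\alpha,\qquad D=V_0-\tfrac12(\operatorname{div}V_\alpha)V_\alpha .
$$

Let $\mathcal D$ be the space of smooth integrable functions with zero integral. Convergence in $\mathcal D$ means convergence in $L^1$ and locally in every $C^k$.

### B. Known Results

**(F1)** $G$ is diffeomorphic to $G_c\times\mathbb R^n$, with $G_c$ compact and connected [15]. A set $G_c\times\{|y|\le R\}$ will be called a *core*. For compact $G$, the only core is $G$.

**(F2)** Fix a compact subset of a connected manifold $O$. On smooth densities with zero integral supported in that subset, $-\operatorname{div}$ has a linear right inverse. It is bounded in each $C^k$, $k\ge0$, and its values are supported in a fixed compact subset of $O$. This is the construction by iterated integration in charts [9].

**(F3)** On a closed manifold, a real first-order differential operator $P$ satisfies

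$$
|(v,Pv)_{H^k}|\le C\|v\|_{H^k}^2,\qquad (v,P^2v)_{H^k}+\|Pv\|_{H^k}^2\le C\|v\|_{H^k}^2
$$

for every real $k$. The constant depends on finitely many derivatives of the coefficients. Degenerate parabolic linear SPDEs with smooth coefficients and data have smooth solutions [16]. For bracket-generating fields there is $\delta_0>0$ such that $\|v\|_{H^{k+\delta_0}}\le C_k(\|\nabla v\|_{H^k}+\|v\|_{H^k})$ [17].

**(F4)** For bracket-generating fields on a closed connected manifold, the kernel $p_s$ of $P_s=e^{sA}$ has two-sided Gaussian bounds, and its horizontal derivatives have Gaussian upper bounds [18]. Together with volume doubling [19], these give $c\ge1$ such that

$$
|\nabla_x^kp_s(x,y)|\le Cs^{-k/2}p_{cs}(x,y),\qquad k=1,2,\quad 0<s\le1 .
$$

Off the diagonal, the kernel is smooth up to $s=0$ [17].

**(F5)** Let $v\ge0$ solve $\partial_tv=\frac12\sum V_\alpha^2v+Y_tv+c_tv$ classically on $(t_1,t_0]\times G$. Suppose that the vector field $Y_t$ and the function $c_t$ are continuous in $t$ with values in $C^\infty$. Then the zeros of $v(t_0,\cdot)$ propagate along the integral curves of the $V_\alpha$ [20].

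**(F6)** Suppose that the signal does not explode from any point and that $\mathsf E\int_0^T|h(X_t)|^2dt<\infty$. Then $\pi^*$ is the only continuous, $\mathcal Z_t$-adapted, probability-valued solution of (2) with initial value $\pi_0^*$ and $\int_0^T\pi_t(|h|)^2dt<\infty$ a.s. [21, Sec. 4].

## III. Feedback Particle Filter on Matrix Lie Groups

### A. Particle Dynamics and Control Architecture

A $\mathcal Z_t$-adapted flow of probability measures is called *regular* if:

- $\pi_t$ is weakly continuous, and $\pi_t(|h|)$ is finite and continuous, on $[0,T]$;
- for $t>0$, $\pi_t$ has a positive density $\rho_t$, continuous in $t$ with values in $C^\infty(G)$.

A *gain rule* is a deterministic family $(\mathcal J_t)_{0<t\le T}$ of linear maps from $\mathcal D$ to smooth vector fields. It must be jointly continuous and satisfy $-\operatorname{div}\mathcal J_tf=f$. It assigns to a regular flow the gain

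$$
\mathsf K_j=\rho_t^{-1}\mathcal J_t(\eta_j\rho_t),\qquad\text{so that}\qquad \operatorname{div}_\rho\mathsf K_j=-\eta_j. \tag{3}
$$

The Poisson equation of [1] selects a gradient solution of the second identity. The particle equation is unchanged from [1]:

$$
dX_t^i=X_t^iV_0\,dt+X_t^iV_\alpha\circ dB_t^{\alpha,i}+X_t^i\mathsf K_j\circ\Big(dZ_t^j-\frac{h_j(X_t^i)+\hat h_j}{2}\,dt\Big).
$$

As in Proposition 1 of [1], the Stratonovich correction acts on the spatial argument of the gain only. By (3), the equation therefore means that, for all $f\in C^\infty(G)$,

$$
df(X_t^i)=\mathcal A_tf\,dt+\nabla f\cdot dB_t^i+\mathsf K_jf\,dI_t^j,\qquad
\mathcal A_tf=Lf+\tfrac12\operatorname{div}_\rho\big((\mathsf K_jf)\mathsf K_j\big). \tag{4}
$$

**Definition 1.** Consider a filtered space on which $(Z,B^i)$ is a Wiener process under a reference measure. Let $\mathsf P$ be the equivalent measure, with $\mathcal Z_T$-measurable density, under which $Z$ has its law from (1). A *solution* of the FPF is a continuous adapted process $X^i:[0,T]\to G$ on such a space with the following properties:

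1. $X_0^i\sim\pi_0^*$, and the conditional laws $\pi_t$ of $X_t^i$ given $\mathcal Z_t$ form a regular flow.
2. Equation (4) holds on $[0,T]$, with $\mathsf K$, $\eta$ and $I$ computed from $\pi_t$. The drift is a.s. integrable and the stochastic integrands are a.s. square integrable. ∎

On such a space, conditioning an adapted variable on $\mathcal Z_t$ or on $\mathcal Z_T$ gives the same result, under either measure.

### B. Existence and Exactness

Put $\mathsf a=|V_0|+\sum_\alpha(|V_\alpha|^2+|V_\alpha\cdot V_\alpha|)$. The norms here are those of $\mathcal G$, and $V_\alpha\cdot V_\alpha$ is the derivative of the $\mathcal G$-valued map $V_\alpha$ along the field $V_\alpha$.

**Assumption 1.** The signal does not explode from any initial point, and

$$
\mathsf E\Big[\sup_{t\le T}|h(X_t)|^2+\int_0^T\mathsf a(X_t)\,dt\Big]<\infty .
$$

**Assumption 2.** The fields $V_1,\dots,V_r$ and their iterated brackets span every tangent space. The drift $V_0$ is a combination of the $V_\alpha$ and the $[V_\alpha,V_\beta]$ with smooth coefficients.

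Assumption 1 holds for every prior if $\mathsf a$ and $h$ are bounded. Assumption 2 holds for every drift if the noise is elliptic, or if first brackets suffice to span.

**Theorem 1.** *Let $G$ be a connected matrix Lie group that is compact or has dimension $d\ge3$. Let the model and the prior satisfy Assumptions 1 and 2. Then there is a gain rule for which the FPF has a solution on $[0,T]$. The law of $(Z,B^i,X^i)$ is the same for all solutions. Every solution satisfies, almost surely,*

$$
\pi_t=\pi_t^*\quad\text{for all }t\in[0,T],\qquad\qquad \sup_{0<t\le T}|\mathsf K_j(X_t^i,t)|_{\mathcal G}<\infty .
$$

The proof is given in Appendix E. Copies of the solution that are conditionally independent given $Z$ provide, at every time, an i.i.d. sample from the posterior.

**Remark 1 (Admissibility can fail for every gain).** Let $\mathsf a$ and $h$ be bounded, and let $\pi_0^*=\frac12(\delta_x+\delta_y)$ with $h_j(x)\ne h_j(y)$. Take $f\in C_c^\infty$ equal to $1$ near $x$ and to $0$ near $y$. Any solution of $\operatorname{div}_\rho\mathsf K_j=-\eta_j$ has $\pi_t^*(\mathsf K_jf)=\pi_t^*(\eta_jf)$, and this has a nonzero limit as $t\downarrow0$.

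The eighth moment of the signal's displacement gives $\mathsf E\int_0^t\pi_s^*(|\operatorname{grad}f|^2)ds=O(t^5)$. By Borel–Cantelli, the integral is a.s. at most $t^3$ for small dyadic $t$. Cauchy–Schwarz then gives $\int_0^t\pi_s^*(|\mathsf K_j|_{\mathcal G}^2)ds\ge c/t$ for these $t$. Hence $\int_0^T\pi_s^*(|\mathsf K_j|_{\mathcal G}^2)ds=\infty$ a.s. Even so, the gain of Theorem 1 is bounded along almost every particle path. ∎

**Remark 2 (Scope).** The gain rule depends on the model, the prior and $T$, but not on the observed path. Nothing is claimed about the gradient gain, or about pathwise uniqueness from $t=0$.

Up to isomorphism, four connected groups are excluded: $\mathbb R$, $\mathbb R^2$, $\mathbb R\times SO(2)$, and the orientation-preserving affine group of the line. For these, Theorem 1 applies to $G\times SO(2)^2$ with two independent Brownian angles. The result is an exact filter whose gain also depends on the two auxiliary angles. ∎

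The next theorem, proved in Appendix F, shows that the bracket condition cannot be removed.

**Theorem 2.** *Let $G$ be any connected matrix Lie group. Suppose that $V_1,\dots,V_r$ are constant and generate a proper subalgebra $\mathcal H\subset\mathcal G$. Let $V_0$ be bounded with values in $\mathcal H$, and let $h$ be bounded and non-constant. Then there is a two-point prior for which no continuous Itô process on $G$, with initial value independent of $Z$, has conditional laws $(\pi_t^*)_{t\le T}$.*

### C. Construction of the Gain

In this subsection Assumptions 1 and 2 hold, and $\pi,\rho,\eta,I$ refer to the true posterior. Put

$$
\tau=\inf\{t:\pi_t(|h|)\ge\pi_0(|h|)+1\}\wedge T,\qquad \mathcal N(v)=(1+\|\nabla v\|_1)\log(e+\|v\|_{H^2}).
$$

The four propositions below are proved in Appendices A–D. The first describes the posterior.

**Proposition 1.** *The posterior is regular, so $\tau>0$. As the core $Q$ increases to $G$,*

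$$
\sup_{t\le T}\pi_t\big((1+|h|)1_{G\setminus Q}\big)\to0\quad\text{a.s.} \tag{5}
$$

*For every smooth $\vartheta$ compactly supported in a coordinate ball, $\mathsf E\int_0^\tau\mathcal N(\vartheta\rho_t)\,dt<\infty$.*

The second provides a flux with a majorant that nearly solves the filtering equation. This controls the particle near $t=0$.

**Proposition 2.** *There is a continuous linear map $\mathcal J^0$ from $\mathcal D$ to horizontal fields such that*

$$
\int(\mathcal J^0f)g\,dx=\int fg\,dx \tag{6}
$$

*for every smooth $g$ whose gradient has compact support. Put $J_j=\mathcal J^0(\eta_j\rho_t)$. There is a smooth random field $w_t\ge1$, defined for $t>0$, with*

$$
dw=(L^\dagger w+q)\,dt+w(\eta_j+\zeta_j)\,dI^j. \tag{7}
$$

*For each compact $Q$ there is a constant $C$ such that $\int_Qw_t\,dx\le C$ for all $t$, and*

$$
|J_j|\le Cw,\quad|\zeta_j|\le C\quad\text{on }(0,\tau]\times Q,\qquad
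\mathsf E\int_0^\tau\!\!\int_Q\big(|q|+|\nabla J_j|+|\nabla\rho|\big)\,dx\,dt<\infty. \tag{8}
$$

The third is the barrier.

**Proposition 3.** *Let $G$ be non-compact with $d\ge3$. Fix a core $Q$, a time $s\in(0,T)$ and $\varepsilon>0$. There exist:*

- *a larger core $Q'$ and a compact set $S\subset\operatorname{int}Q'\setminus Q$;*
- *a smooth $\Psi:G\to[0,1]$, equal to $1$ outside $Q'$, whose gradient is supported in $S$;*
- *a continuous linear map $\mathcal C$ from $\mathcal D$ to divergence-free fields supported in $S$.*

*They can be chosen so that, for the gain rule $\mathcal J^0+\mathcal C$,*

$$
\mathsf P\Big(\sup_{s\le t\le T}\pi_t(\Psi)+\int_s^T\pi_t(|\mathcal A_t\Psi|)\,dt>\varepsilon\Big)\le\varepsilon. \tag{9}
$$

The last proposition relates the particle to the posterior before any explosion. Evaluate a gain rule on the posterior and fix $s>0$. On $[s,T]$, equation (4) has adapted, locally Lipschitz coefficients. It therefore has a unique maximal strong solution.

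**Proposition 4.** *Let $X_s^i$ have conditional law $\pi_s$. Let $\sigma_Q$ be the exit time of this solution from the interior of a core $Q$.*

*(a) $\mathsf P(X_t^i\in dx,\ t<\sigma_Q\mid\mathcal Z_T)\le\pi_t(dx)$.*

*(b) Let $\xi_t$ be a $\mathcal Z_t$-adapted horizontal field supported in $Q$, continuous in $t$ with values in $C^\infty$. For every $\mathcal Z_t$-stopping time $\tau'\in[s,T]$,*

$$
\mathsf E\sup_{s\le t\le\tau'\wedge\sigma_Q}\Big|\int_s^t\operatorname{div}_\rho\xi_u(X_u^i)\,du\Big|^2\le25\,\mathsf E\int_s^{\tau'}\pi_u(|\xi_u|^2)\,du. \tag{10}
$$

## IV. Pose Estimation with the Feedback Particle Filter

Write a pose as $X=(R,p)$. Suppose that known landmarks $p_1,\dots,p_k$ are observed in the body frame, so that $h(R,p)=(R^T(p_l-p))_{l\le k}$. Let $V_0$ be smooth and bounded. Consider two noise models.

**Rigid body:** $G=SE(3)$, and $V_1,\dots,V_6$ is a constant basis of the Lie algebra.

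**Wheeled vehicle:** $G=SE(2)$, $V_1$ is forward translation and $V_2$ is rotation. Their bracket is lateral translation.

Assumption 2 holds in both cases. The function $\mathsf a$ is bounded, and $p_t$ solves an Itô equation with bounded coefficients. Hence Assumption 1 holds whenever $\mathsf E|p_0|^2<\infty$.

**Corollary 1.** *For both models, the conclusions of Theorem 1 hold for every prior with $\mathsf E|p_0|^2<\infty$. If $h$ is replaced by a bounded smooth function, they hold for every prior.*

## Appendix A. Proof of Proposition 1

*Tails.* The supremum in (5) is at most the supremum of the martingale

$$
\mathsf E\big[\sup\nolimits_u(1+|h(X_u)|)\,1_{\{X\text{ visits }G\setminus Q\}}\,\big|\,\mathcal Z_t\big].
$$

Doob's inequality and monotonicity in $Q$ give (5). By (2), $\pi_t(f)$ is continuous for $f\in C_c^\infty$. Uniform approximation and (5) extend this to every continuous $f$ with $|f|\le1+|h|$.

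*Localization.* Identify a relatively compact coordinate ball $U$ with an open subset of a torus. Extend the volume and the $V_\alpha$ to the torus. Add fields that vanish on $U$, so that the enlarged family is bracket generating everywhere. Extend $D$ by cutting off its coefficients in Assumption 2. On the torus, $A$ and $\nabla$ refer to the enlarged family, and nothing changes on $U$.

*Smoothness.* Let $\tau_N=\inf\{t:\pi_t(|h|)\ge N\}\wedge T$ and $k_n=-d+n\delta_0$. We show by induction that

$$
\mathsf E\int_0^{\tau_N}t^{2n}\|\vartheta\pi_t\|_{H^{k_n}}^2dt<\infty\qquad\text{for all }\vartheta\in C_c^\infty(U).
$$

This holds for $n=0$, because finite measures lie in $H^{-d}$. Suppose it holds for $n$, and put $k=k_n$. Up to $\tau_N$, the process $v=t^{n+1}\vartheta\pi_t$ solves

$$
dv=(L^\dagger v+V_\alpha^\dagger g_\alpha+g_0)\,dt+b_j\,dI^j,\qquad v_0=0,
$$

with data

$$
g_\alpha=t^{n+1}(V_\alpha\vartheta)\pi_t,\qquad g_0=t^n\big((n+1)\vartheta+tL\vartheta\big)\pi_t,\qquad b_j=t^{n+1}\vartheta\eta_j\pi_t .
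$$

Set the data to zero after $\tau_N$. By the induction hypothesis they are square integrable in $H^k$. Itô's formula, (F3) and the Burkholder–Davis–Gundy inequality give

$$
\mathsf E\sup_t\|v\|_{H^k}^2+\mathsf E\int\|\nabla v\|_{H^k}^2dt\le C\,\mathsf E\int\big(\|g\|_{H^k}^2+\|b\|_{H^k}^2\big)dt .
$$

To justify this, apply it first to smoothed data and pass to the limit. The limit is continuous in $H^k$, and it equals $v$ by the same estimate in $H^{-d-2}$. The subelliptic estimate in (F3) completes the induction.

Since $\tau_N=T$ for large $N$, the density is continuous from $(0,T]$ to $C^\infty$. Moreover, $\sup_{t\le\tau}t^n\|\vartheta\rho_t\|_{H^2}$ is square integrable for some $n$. Consequently,

$$
\mathsf E\sup_{s\le t\le\tau}\log^2(e+\|\vartheta\rho_t\|_{H^2})\le C\log^2(e+1/s). \tag{11}
$$

*Positivity.* The function $v=\rho_t\exp\big(\int_0^t\hat h\cdot dZ-\frac12\int_0^t|\hat h|^2du-h\cdot Z_t\big)$ solves, path by path,

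$$
\partial_tv=e^{-h\cdot Z_t}L^\dagger(e^{h\cdot Z_t}v)-\tfrac12|h|^2v .
$$

By (F5) and Chow's theorem, a zero at time $t_0>0$ would force $v(t_0,\cdot)\equiv0$. This is impossible.

*The integral bound.* Itô's formula gives, up to a local martingale,

$$
d\!\int\vartheta^2\rho\log\rho=\Big[\int\rho\log\rho\;L(\vartheta^2)-\frac12\int\vartheta^2\frac{|\nabla\rho|^2}{\rho}+\int\vartheta^2\rho\Big(L^\dagger1+\frac{|\eta|^2}2\Big)\Big]dt .
$$

Let $\vartheta'$ be a cutoff equal to $1$ on $\operatorname{supp}\vartheta$. By Jensen's inequality, the integral of $\rho|\log\rho|$ over $\operatorname{supp}\vartheta$ is at most $C\log(e+\|\vartheta'\rho\|_{L^2})$. Localizing the martingale and using (11), we obtain

$$
\mathsf E\int_{s\wedge\tau}^\tau\int\vartheta^2\frac{|\nabla\rho|^2}\rho\,dx\,dt\le C\log(e+1/s).
$$

Also $\|\nabla(\vartheta\rho)\|_1^2\le C+2\int\vartheta^2|\nabla\rho|^2/\rho$. By Cauchy–Schwarz and (11), the interval $[2^{-l-1}T,2^{-l}T]$ contributes at most $C(l+1)^{3/2}2^{-l/2}$ to $\mathsf E\int_0^\tau\mathcal N(\vartheta\rho_t)dt$. These terms are summable. ∎

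## Appendix B. Proof of Proposition 2

*Step 1: Estimates on a torus.* Use the localization of Appendix A, and put $\mathcal B=\int_0^cs^{-1/2}P_s\,ds$. This operator preserves positivity, commutes with $A$, and is bounded on $L^1$. For smooth $v$ with $\|v\|_1$ bounded, let $\psi=\frac12\int_0^1P_sv\,ds$. We claim that

$$
|\nabla\psi|\le C\mathcal B|v|,\qquad\|\nabla^2\psi\|_1+\|[\mathcal B,D^\dagger]v\|_1\le C\mathcal N(v). \tag{12}
$$

The first bound is immediate from (F4). By (F4) and symmetry of the kernel, the $L^1$ operator norms of $\nabla P_s$ and $P_sV_\alpha^\dagger$ are $O(s^{-1/2})$. That of $\nabla^2P_s$ is $O(s^{-1})$. The identity

$$
\nabla^2P_sv=\nabla^2P_cv-\int_s^c\nabla^2P_{u/2}\,P_{u/2}Av\,du
$$

therefore gives $\|\nabla^2P_sv\|_1\le Cs^{-1/2}(1+\|\nabla v\|_1)$. By Assumption 2, $D$ is a smooth combination of the $V_\alpha$ and $V_\alpha V_\beta$. Hence

$$
\|P_sD^\dagger v\|_1+\|D^\dagger P_sv\|_1\le Cs^{-1/2}(1+\|\nabla v\|_1).
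$$

The left side is also at most $C\|v\|_{H^2}$, since $P_s$ is bounded on $H^2$ by (F3). Use the latter bound for $s\le(e+\|v\|_{H^2})^{-2}$, and the former for larger $s$. Integration in $s$ proves (12).

*Step 2: Local fluxes.* Take a locally finite cover of $G$ by relatively compact coordinate balls $U_l$, with a partition of unity $\varphi_l\in C_c^\infty(U_l)$. Take nonnegative $\theta_l\in C_c^\infty(U_l)$ equal to $1$ near $\operatorname{supp}\varphi_l$.

For $f\in\mathcal D$, form $\psi_l$ from $v=\varphi_lf$ on the torus attached to $U_l$. Then

$$
-\operatorname{div}(\theta_l\nabla\psi_l)=\varphi_lf-g_l,\qquad g_l=\theta_lP_1(\varphi_lf)+\nabla\theta_l\cdot\nabla\psi_l .
$$

In particular $\int g_l=\int\varphi_lf$. Off-diagonal smoothness gives $\|g_l\|_{C^k}\le C_{l,k}\|f\|_1$.

*Step 3: Transfer between charts.* Choose a rooted spanning tree of the intersection graph of the cover. Let $m_l$ be the sum of $\int\varphi_kf$ over $l$ and all its descendants $k$. It vanishes at the root. For every other $l$, fix a smooth probability density $\beta_l$ supported in the intersection of $U_l$ with its parent. The function

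$$
g_l+\sum_{k\text{ child of }l}m_k\beta_k-m_l\beta_l
$$

has zero integral and is supported in $U_l$. By (F2) it equals $-\operatorname{div}Y_l$, with $Y_l$ supported in $U_l$.

We may take $Y_l$ horizontal. Indeed, expand it in iterated brackets, and expand the brackets into words. Then replace each term $aV_{\alpha_1}\cdots V_{\alpha_k}$ by $(V_{\alpha_{k-1}}^\dagger\cdots V_{\alpha_1}^\dagger a)V_{\alpha_k}$. This leaves $\int Y_lg\,dx$ unchanged for every $g$, and $\|Y_l\|_{C^k}\le C_{l,k}\|f\|_1$ still holds. Define

$$
\mathcal J^0f=\sum_l(\theta_l\nabla\psi_l+Y_l).
$$

To check (6), take a finite rooted subtree $\mathcal T$ containing every $U_l$ that meets the support of $\operatorname{grad}g$. The sum telescopes:

$$
\int(\mathcal J^0f)g=\sum_{l\in\mathcal T}\int\varphi_lfg+\sum_km_k\int\beta_kg ,
$$

where $k$ runs over the vertices outside $\mathcal T$ whose parent is in $\mathcal T$. The charts at and below such a $k$ have connected union, and $g$ is constant on it. So the right side equals $\int fg$.

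*Step 4: The majorant.* Put $w=1+\sum_l\theta_l\mathcal B_l(\varphi_l\rho)$. Its integral over a compact set is bounded by a constant. For $t\le\tau$, both $\|\eta_j\rho\|_1$ and the local $C^2$ norms of $\eta_j$ are bounded. Thus (12) and Proposition 1 give the claims about $J_j$, $\nabla J_j$ and $\nabla\rho$.

The coefficient of $dI^j$ in $dw$ is $\sum_l\theta_l\mathcal B_l(\varphi_l\eta_j\rho)$. Locally it is at most $Cw$ in absolute value, which bounds $\zeta_j$. Since $\mathcal B_l$ commutes with $A$, equation (7) holds with

$$
q=-L^\dagger1+\sum_l\Big(\theta_l\mathcal B_l[\varphi_l,L^\dagger]\rho+\theta_l[\mathcal B_l,D^\dagger](\varphi_l\rho)+[\theta_l,L^\dagger]\mathcal B_l(\varphi_l\rho)\Big).
$$

The operator $[\varphi_l,L^\dagger]$ involves only first horizontal derivatives. The second term is controlled by (12), and the third is bounded by off-diagonal smoothness. Each summand therefore has $L^1$ norm at most $C_l\mathcal N(\theta_l\rho)$. Proposition 1 completes the proof. ∎

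## Appendix C. Proof of Proposition 3

By (F1), $G\setminus Q$ has one or two components. We carry out the construction in each component $W$, with $\varepsilon/2$, and add the results.

Call a smooth $F:G\to[0,1]$ a *step* if its *collar* $\{0<F<1\}$ is relatively compact and contains no critical point. Fix a smooth nondecreasing $\chi$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac34,1]$. We will take $\Psi=\chi(F)$, where the step $F$ is made of a gate, a wall and a tube.

*Step 1: The gate.* In a chart centered at a point of $W$, let $F_1(x)=b(|x|/\delta)$. Here $b=1$ on $[0,1]$, $b'<0$ on $(1,2)$, and $b=0$ on $[2,\infty)$. Since $\rho$ is locally bounded on $[s,T]\times G$,

$$
\int_s^T\pi_t(|L\chi(F_1)|)\,dt\le C\delta^{d-2}. \tag{13}
$$

The constant is random and does not depend on $\delta$.

*Step 2: The wall.* Convolve the distance from the identity with a smooth bump function. This gives a proper smooth function $\omega\ge0$ whose left-invariant derivatives of orders one to three are bounded. Put $p=|\operatorname{grad}\omega|^2$, so that $|\operatorname{grad}p|\le C\sqrt p$. For a regular value $a\in[R,R+1]$ of $\omega$, set

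$$
N_a=\{|\omega-a|\le c_0p\},\qquad g=(\omega-a)/p .
$$

The set $N_a$ is compact, and $p>0$ on it. Differentiate $gp=\omega-a$ twice. If the constant $c_0$ is small enough, independently of $a$, then on $N_a$

$$
\tfrac12p^{-1/2}\le|\operatorname{grad}g|\le\tfrac32p^{-1/2},
$$

and the second derivatives of $g$ are at most $C/p$. In particular, $N_a$ is diffeomorphic to $[-c_0,c_0]\times\{\omega=a\}$.

For large $R$, the set $N_a$ misses any given core. Every loop is homotopic to a loop in $Q$, and so has even intersection number with each component of $\{\omega=a\}$. Each component therefore divides $G$ into two connected sides.

A transversal path from $Q$ to a far point of $W$ crosses $\{\omega=a\}$ an odd number of times. Choose a component that it crosses an odd number of times. Let $F_2$ be a step that equals $0$ on the side of $Q$, equals $1$ on the other side, and is a fixed profile of $\pm g$ on that component of $N_a$. Then $F_2$ has the following properties:

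- it is supported in $W$ and equals $1$ far out in $W$;
- its level sets in the collar are connected;
- its support misses any given core when $R$ is large.

The measure $\mu(dx)=\mathsf a(x)\int_0^T\mathsf P(X_t\in dx)\,dt$ is finite by Assumption 1. We have $|L\chi(F_2)|\le C\mathsf a\,p^{-1}1_{N_a}$. Each point $x$ lies in $N_a$ for a set of values $a$ of length at most $2c_0p(x)$. Averaging over $a$ and using Sard's theorem, we find a regular value with

$$
\mathsf E\int_0^T\pi_t(|L\chi(F_2)|)\,dt\le C\mu(\omega\ge R-C). \tag{14}
$$

The right side tends to $0$ as $R\to\infty$.

*Step 3: The tube.* Put $F_0=F_1+F_2$. Fix small concentric spherical caps $D_0\Subset D_1$ of directions $x/|x|$ at the gate. Join the two collars by an embedded arc in $W$. The arc leaves the gate radially in a direction outside $\overline{D_1}$, crosses each collar transversally, and lies in $\{F_0=0\}$ in between.

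Near the arc, choose coordinates $(z,y)$ with $y\in\mathbb R^{d-1}$, such that the arc is $\{y=0\}$ and $F_0$ depends on $z$ only. This is achieved by letting $z$ be a function of $|x|$ at the gate and of $g$ at the wall. Near both ends of the tube, $F_0=1$.

We need a function $\Phi$ of a norm $|y|_z$ that equals $1$ near the arc and decreases to $0$, with nonzero derivative where $0<\Phi<1$. Its support, and the integral

$$
\int_{\operatorname{supp}\Phi}\big(1+|L\Phi|+|\operatorname{grad}\Phi|^2\big)\,dz\,dy, \tag{15}
$$

must be arbitrarily thin and small, respectively. For $d\ge4$, take $\Phi=b(|y|/\lambda)$. Then (15) is $O(\lambda^{d-3})$.

For $d=3$, let $a(z)\ge0$ be the $2\times2$ matrix of coefficients of $\partial_y^2$ in $L$ at $y=0$. For $\kappa>0$, put

$$
\tilde y=(a(z)+\kappa)^{-1/2}y,\qquad|y|_z=|\tilde y|,\qquad\Phi=1-b\big(2\log|\tilde y|/\log\lambda\big).
$$

The derivatives of $\Phi$ are supported in $\lambda\le|\tilde y|\le\sqrt\lambda$. The terms in (15) are estimated as follows.

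- The operator $(a+\kappa):\partial_y^2$ is the Laplacian in $\tilde y$, and $\log|\tilde y|$ is harmonic. So this operator applied to $\Phi$ is $O(|\tilde y|^{-2}|\log\lambda|^{-2})$. The same bound, with a constant depending on $\kappa$, holds for $|\operatorname{grad}\Phi|^2$. Both integrals are $O_\kappa(1/|\log\lambda|)$.
- The integral of $\kappa|\Delta_y\Phi|$ is at most $C\sup_z\kappa\|(a+\kappa)^{-1}\|\det(a+\kappa)^{1/2}\le C\sqrt\kappa$.
- All other terms are $O_\kappa(1/|y|)$, and contribute $O_\kappa(\sqrt\lambda)$.

Choosing $\kappa$ and then $\lambda$ makes (15) as small as required.

Define $F=1-(1-F_0)(1-\Phi)$ in the tube, and $F=F_0$ elsewhere. Where $0<F<1$, both factors are positive and at least one is less than $1$. That factor has a nonzero derivative in its own variable, $z$ or $|y|_z$. So $F$ is a step.

For $u\in(0,1)$, the level $\{F=u\}$ is obtained from the two components of $\{F_0=u\}$ by removing a disc from each and inserting the cylinder $\{1-\Phi=(1-u)/(1-F_0(z)),\ F_0(z)<u\}$. Hence **every level set of $F$ in the collar is connected**. Finally, on the support of $\Phi$,

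$$
|L\chi(F)|\le C(1+|L\Phi|+|\operatorname{grad}\Phi|^2),
$$

with $C$ independent of $\Phi$.

*Step 4: Rerouting the flux.* The map $u=F$ is a proper submersion on the collar. The collar is therefore a product $(0,1)\times\Sigma$, with $\Sigma$ closed and connected. Choose the product structure to be radial over $\overline{D_1}$ at the gate, so that $D_0,D_1\subset\Sigma$. From now on $y$ denotes a point of $\Sigma$, and $f$ and the fluxes are written as densities in $(u,y)$.

There is a continuous linear right inverse $\mathcal S$ of $-\operatorname{div}_\Sigma$, on densities with zero integral, such that

$$
\sup_{D_0}|\mathcal Se|\le C\sup_{D_1}|e|, \tag{16}
$$

where $C$ depends only on the caps. To construct it, take $\varphi\in C_c^\infty(D_1)$ equal to $1$ near $\overline{D_0}$, and a probability density $\beta$ supported in $D_1\setminus\overline{D_0}$. Apply (F2) in $D_1$ to $\varphi e-\beta\int\varphi e$. Apply it in the connected manifold $\Sigma\setminus\overline{D_0}$ to the remainder.

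Let $f\in\mathcal D$ and $J=\mathcal J^0f$. Apply (6) to functions of $F$. This shows that the flux of $J$ through $\{F=u\}$ is

$$
\Gamma(u)=\int_{\{F>u\}}f .
$$

Fix a smooth probability density $\gamma$ supported in $D_0$. Fix $\theta\in C_c^\infty(0,1)$ equal to $1$ near $[\frac14,\frac34]$. Put

$$
J^1=(1-\theta(u))J+\theta(u)\Gamma(u)\gamma(y)\,\partial_u,\qquad e=f+\operatorname{div}J^1 .
$$

The flux of $J^1$ through each level is still $\Gamma(u)$, so $\int_\Sigma e(u,\cdot)=-\Gamma'+\Gamma'=0$. Also, $e$ vanishes for $u$ outside the support of $\theta$. Thus $J'=J^1+\mathcal S(e(u,\cdot))$ satisfies $-\operatorname{div}J'=f$. Define $\mathcal Cf=J'-J$.

For $u\in[\frac14,\frac34]$, the component of $J'$ across the levels is exactly $\Gamma(u)\gamma(y)$. Away from the gate, the corrected gain is therefore tangent to the level sets of $\Psi$.

*Step 5: The cost.* Take $f=\eta_j\rho_t$. Consider the event on which the integral of $1+|\eta|$ against $\pi_t$, over the part of $\{F>0\}$ outside the gate ball $\{|x|\le2\delta\}$, is at most $\delta^d$ for all $t\in[s,T]$. On this event,

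$$
\pi_t(\Psi)+\sup_u|\Gamma|+\int_0^1|\Gamma'|\,du\le C\delta^d .
$$

Here and below, $C$ depends only on $\sup_t|\hat h_t|$ and on $\rho$ and $h$ near the center of the gate. It does not depend on $\delta$, $R$ or $\Phi$.

Let $\varrho$ be the density of $\pi_t$ in the coordinates $(u,y)$. On $[\frac14,\frac34]\times D_1$, scaling gives $\varrho\ge\delta^d/C$ and $\|\varrho\|_{C^1}\le C\delta^d$. The function

$$
\mathsf K_j\Psi=\chi'(u)\Gamma(u)\gamma(y)/\varrho
$$

is supported in $[\frac14,\frac34]\times D_0$. There it and its $y$-derivatives are bounded by $C$, and its $u$-derivative by $C(1+\delta^{-d}|\Gamma'|)$. On the same set, the $u$-component of $J'$ is at most $C\delta^d$. By (16), its $y$-component is at most $C(\delta^d+|\Gamma'|)$. Hence, for each $j$,

$$
\pi_t\big(|\operatorname{div}_\rho((\mathsf K_j\Psi)\mathsf K_j)|\big)=\int\big|J'(\mathsf K_j\Psi)-f\,\mathsf K_j\Psi\big|\,du\,dy\le C\delta^d. \tag{17}
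$$

The parameters are now chosen deterministically, in this order.

1. Choose $\delta$ so that (13), (17) and the bound on $\pi_t(\Psi)$ are small with high probability. This uses $d\ge3$.
2. Choose $R$ so that (14) is small. By (5), we may also arrange that the wall uses at most half of the allowance $\delta^d$, with high probability.
3. Choose $\Phi$ so that, with high probability, the tube uses at most the other half and contributes little to $\int_s^T\pi_t(|L\Psi|)dt$. This is possible by (15), since $\rho$ is a.s. bounded on $[s,T]$ near the now fixed arc.

This proves (9). Take for $S$ the closure of the collar, and for $Q'$ a sufficiently large core. ∎

## Appendix D. Proof of Proposition 4

By (3), $\pi_t(\mathcal A_tf)=\pi_t(Lf)$ and $\pi_t(\mathsf K_jf)=\pi_t(\eta_jf)$ for $f\in C_c^\infty$. This is the computation behind Theorem 1 of [1]. It shows that the posterior solves the linear equation

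$$
d\nu_t(f)=\nu_t(\mathcal A_tf)\,dt+\nu_t(\mathsf K_jf)\,dI_t^j. \tag{18}
$$

*Step 1: A closed manifold.* Consider an equation of the form (4) on a closed manifold, with $\mathcal A=\frac12\sum V_\alpha^2+\frac12\sum\mathsf K_j^2+U$. Let the vector fields $\mathsf K_j,U$ be $\mathcal Z_t$-adapted and continuous in $t$ with values in $C^\infty$. Suppose that a smooth positive probability density $\rho$ solves (18), and that $\rho_s$ is the conditional density of $X_s^i$. By stopping at $\mathcal Z_t$-stopping times, all coefficients may be taken bounded.

Solutions of (18) in signed measures are unique. To see this, apply Itô's formula to $\|\nu_t\|_{H^{-d-2}}^2$. By (F3), its drift is at most $C\|\nu_t\|_{H^{-d-2}}^2$, so $\nu_s=0$ implies $\nu\equiv0$. Conditioning (4) on $\mathcal Z_T$ shows that the conditional law of $X_t^i$ solves (18). It therefore has density $\rho_t$.

For (10), replace $\xi$ by $\xi1_{\{t\le\tau'\}}$. By further stopping, assume that $\xi$ and $\operatorname{div}_\rho\xi$ are bounded. Put

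$$
N_{u,t}=\int_u^t\xi\cdot dB^i+\int_u^t\operatorname{div}_\rho\xi\,dv,\qquad\nu_t(f)=\mathsf E[N_{u,t}f(X_t^i)\mid\mathcal Z_T].
$$

By the product rule, $\nu$ solves (18) with the additional source $\int(f\operatorname{div}_\rho\xi+\xi f)\rho\,dx$, which is zero. Since $\nu_u=0$, uniqueness gives $\mathsf E[N_{u,t}\mid X_t^i,\mathcal Z_T]=0$.

Let $\mathcal F^t$ be generated by $\mathcal Z_T$, $X_t^i$ and the increments of $B^i$ after $t$. Because the solution is strong, these $\sigma$-fields decrease in $t$, and $N_{t,T}$ is $\mathcal F^t$-measurable. The increments of $B^i$ after $t$ are independent of $\mathcal Z_T$ and the past. Hence $\mathsf E[N_{u,t}\mid\mathcal F^t]=0$, and $N_{t,T}$ is a reversed martingale.

Summing its squared increments over fine partitions gives $\mathsf EN_{s,T}^2=\mathsf E\int_s^T\pi_u(|\xi|^2)du$. Now write

$$
\int_s^t\operatorname{div}_\rho\xi\,du=N_{s,T}-N_{t,T}-\int_s^t\xi\cdot dB^i .
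$$

Doob's inequality gives (10) with constant $(1+2+2)^2$. Monotone convergence removes the auxiliary stopping. This settles the case of compact $G$.

*Step 2: Non-compact $G$.* Embed $G=G_c\times\mathbb R^n$ in $\hat G=G_c\times S^n$. The set $\hat G\setminus Q$ is connected. Take $\theta\in C_c^\infty(G;[0,1])$ equal to $1$ near $Q$, and extend the volume from its support to $\hat G$. Take a smooth probability density $\beta$ on $\hat G$ that vanishes near $Q$ and is positive where $\theta=0$. Then

$$
\hat\rho_t=\theta\rho_t+(1-\pi_t(\theta))\beta
$$

is a positive probability density that equals $\rho_t$ near $Q$. Write $d\hat\rho=a\,dt+b_j\,dI^j$. Both $a$ and $b_j$ have zero integral.

The function $b_j+\operatorname{div}(\theta\rho\mathsf K_j)$ has zero integral and vanishes near $Q$. Applying (F2) in $\hat G\setminus Q$ gives a field $\hat{\mathsf K}_j$ that equals $\mathsf K_j$ near $Q$ and satisfies $-\operatorname{div}(\hat\rho\hat{\mathsf K}_j)=b_j$.

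Cut off the noise fields and the drift with $\theta$. The remaining error in the $dt$ part of (18) again has zero integral and vanishes near $Q$. By (F2), it is removed by changing the drift outside $Q$.

Step 1 applies to the resulting system on $\hat G$. Start its particle with conditional density $\hat\rho_s$, and equal to $X_s^i$ whenever $X_s^i\in Q$. The two particles agree before $\sigma_Q$, and $\hat\rho=\rho$ near $Q$. Both claims follow. ∎

## Appendix E. Proof of Theorem 1

In Steps 1–4 the gain is evaluated on the true posterior.

*Step 1: The gain rule and non-explosion.* Let $t_n=2^{-n}T$. For compact $G$, take $\mathcal J_t=\mathcal J^0$. Otherwise apply Proposition 3 repeatedly, with $s=t_n$ and $\varepsilon=2^{-n}$. This gives cores $Q_n\uparrow G$, functions $\Psi_n$, and corrections $\mathcal C_n$ supported in $\operatorname{int}Q_n\setminus Q_{n-1}$. Put

$$
\mathcal J_t=\mathcal J^0+\sum_n\kappa_n(t)\,\mathcal C_n,
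$$

where $\kappa_n$ is continuous, vanishes for $t\le t_n/2$, and equals $1$ for $t\ge t_n$. The sum is locally finite. On each compact set, $\mathcal J_t=\mathcal J^0$ for all small $t$.

Start the particle at $s>0$ with conditional law $\pi_s$, and take $n$ with $t_n\le s$. Apply (4) to $\Psi_n$. Stop at $\sigma_{Q_n}$, or when $\pi_s(\Psi_n)+\int_s^t\pi_u(|\mathcal A_u\Psi_n|)du$ first exceeds $2^{-n}$. By Proposition 4(a), the stopped value of $\Psi_n(X^i)$ has expectation at most $2^{-n}$ on the event $\{\pi_s(\Psi_n)\le2^{-n}\}$.

Since $\Psi_n=1$ at the exit, (9) gives $\mathsf P(\sigma_{Q_n}\le T)\le2^{1-n}$. So the particle does not explode. Its conditional law is a probability measure dominated by $\pi_t$, and hence equals $\pi_t$. Letting $Q\uparrow G$ also removes $\sigma_Q$ from (10).

*Step 2: A process on $(0,T]$.* For each $n$, consider the law of $\big(Z,(X_t^i,B_t^i-B_{t_n}^i)_{t\ge t_n}\big)$ for the particle started at $t_n$. These laws are consistent, by Step 1 and pathwise uniqueness. Kolmogorov's theorem gives a process $X^i$ on $(0,T]$. The Wiener process $B^i$ is recovered as the limit of its increments from $t_n$.

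Under the reference measure, the increments of $(Z,B^i)$ after any $t>0$ are independent of the past, since this holds for every $n$. By continuity of paths, $(Z,B^i)$ is a Wiener process in the right-continuous filtration generated by $(Z,B^i,X^i)$.

*Step 3: The ratio $M=w/\rho$.* By (2) and (7),

$$
dM=\big(AM+\nabla\log\rho\cdot\nabla M-DM+q/\rho-M\zeta_j\eta_j\big)dt+M\zeta_j\,dI^j .
$$

Apply the Itô–Wentzell formula [22], and use the identities

$$
2AM+\nabla\log\rho\cdot\nabla M=\operatorname{div}_\rho\nabla M,\qquad
\mathsf K_j(M\zeta_j)-M\zeta_j\eta_j=\operatorname{div}_\rho(M\zeta_j\mathsf K_j).
$$

With $\Xi=\nabla M+(\frac12\mathsf K_jM+M\zeta_j)\mathsf K_j$, the result is

$$
dM_t(X_t^i)=\big(\operatorname{div}_\rho\Xi+q/\rho\big)dt+\nabla M\cdot dB^i+(\mathsf K_jM+M\zeta_j)\,dI^j .
$$

In the drift of $e^{-M}$, the terms containing $\mathsf K_jM$ cancel outside the divergence. That drift is

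$$
-\operatorname{div}_\rho(e^{-M}\Xi)+e^{-M}\big(\tfrac12M^2|\zeta|^2-\tfrac12|\nabla M|^2-q/\rho\big). \tag{19}
$$

Fix $\vartheta\in C_c^\infty(G;[0,1])$ and put $Y=\vartheta^2e^{-M}$. Choose $t_*>0$ so that $\mathcal J_t=\mathcal J^0$ near $\operatorname{supp}\vartheta$ for $t\le t_*$. For $t\le t_*\wedge\tau$, the gain is horizontal there, and (8) gives $|\mathsf K_j|\le CM$. By (4), (19) and the product rule,

$$
dY_t(X_t^i)=\big(\operatorname{div}_\rho\xi-\tfrac12Y|\nabla M|^2+\mathcal R\big)dt+d\mathcal M_t, \tag{20}
$$

where $\mathcal M$ is a local martingale, $\xi=e^{-M}\big(\frac12(\mathsf K_j\vartheta^2)\mathsf K_j-\vartheta^2\Xi\big)$ is horizontal, and

$$
|\mathcal R|\le\vartheta^2|q|/\rho+Ce^{-M}(1+M)^2(1+\vartheta|\nabla M|).
$$

Since $e^{-M}(1+M)^4$ is bounded, it follows that

$$
|\mathcal R|\le\vartheta^2|q|/\rho+\tfrac14Y|\nabla M|^2+C,\qquad
|\xi|^2+\frac{d\langle\mathcal M\rangle}{dt}\le C\big(1+Y|\nabla M|^2\big). \tag{21}
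$$

Take expectations in (20) from time $s$, after localizing with $\mathcal Z_t$-stopping times. The divergence term has zero mean, and $0\le Y\le1$. By (8) and (21), the expected integral of $\pi_u(Y|\nabla M|^2)$ is bounded independently of $s$. Hence

$$
\mathcal E(t)=\mathsf E\int_0^{t\wedge\tau}\Big(1+\pi_u(Y|\nabla M|^2)+\int\vartheta^2|q|\,dx\Big)du
$$

is finite for $t\le t_*$, and tends to $0$ as $t\downarrow0$.

Now estimate the divergence term in (20) by (10), and the martingale by Doob's inequality. Letting $s\downarrow0$, the expected oscillation of $Y_u(X_u^i)$ over $(0,t\wedge\tau]$ is at most $C(\mathcal E(t)+\mathcal E(t)^{1/2})$. The oscillation is monotone in $t$. Therefore **$Y_t(X_t^i)$ converges a.s. as $t\downarrow0$.**

*Step 4: The limit at time zero.* Suppose $\vartheta=1$ on a core $Q$. Since $\pi_t(M1_Q)=\int_Qw\le C_Q$,

$$
\mathsf P\big(Y_t(X_t^i)<e^{-\lambda}\big)\le\mathsf P(X_t\notin Q)+C_Q/\lambda .
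$$

Let $t\downarrow0$ and then $\lambda\to\infty$. The limit of $Y$ vanishes with probability at most $\sup_t\mathsf P(X_t\notin Q)$, which tends to $0$ as $Q\uparrow G$. So, almost surely, the limit is positive for some member of a countable family of cutoffs.

For small $t$, the particle then stays in a compact set and $M_t(X_t^i)$ is bounded. Hence the gain is bounded along the path. The stochastic integrals in (4) therefore converge at $0$.

For the drift, it remains to control the horizontal derivatives of the coefficients of the gain. These satisfy

$$
|\nabla\mathsf K_j|\le|\nabla J_j|/\rho+|\mathsf K_j|\,|\nabla\rho|/\rho .
$$

The particle has conditional density $\rho$. So by (8), both $|\nabla J_j|/\rho$ and $|\nabla\rho|/\rho$ are a.s. integrable near $0$ along its path.

Taking matrix entries as test functions in (4), we conclude that $X_0^i=\lim_{t\downarrow0}X_t^i$ exists in $G$. Equation (4) then holds on $[0,T]$, and $X_0^i\sim\pi_0^*$ by weak continuity. The conditional laws of $X^i$ are $\pi_t^*$, which is regular by Proposition 1. Thus $X^i$ is a solution.

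*Step 5: Exactness and uniqueness.* Let $X^i$ be any solution, with conditional laws $\pi_t$. Take $f\in C_c^\infty$ and condition (4) on $\mathcal Z_T$ over $[s,t]$. After stopping, all coefficients are bounded on the support of $f$. By (3), the result is (2) on $[s,t]$. Regularity lets us send $s\downarrow0$, and (F6) gives $\pi=\pi^*$.

The gain is therefore the one used in Steps 1–4. By pathwise uniqueness, the law of the solution on each $[t_n,T]$ is the one in Step 2. Continuity determines its law on $[0,T]$. ∎

## Appendix F. Proof of Theorem 2

Let $H$ be the connected immersed subgroup with Lie algebra $\mathcal H$. Its cosets $xH$ foliate $G$, and the signal remains on the leaf of $X_0$. There is more than one leaf and $h$ is not constant. So there are points $x,y$ on different leaves with $h(x)\ne h(y)$. Take $\pi_0^*=\frac12(\delta_x+\delta_y)$, and suppose that a continuous Itô process $X^i$ is exact.

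Almost surely, $X_t^i\in xH\cup yH$ for a.e. $t$. These two leaves meet a foliation chart in countably many plaques. On a time interval spent in the chart, each transversal coordinate of $X^i$ therefore lies in a countable set for a.e. $t$.

By the occupation time formula, this coordinate has zero quadratic variation on the interval, and so is absolutely continuous there. Its derivative vanishes a.e. on each level set, so it is constant. Thus $X^i$ never changes leaves, and

$$
\mathsf P(X_0=x\mid\mathcal Z_t)=\pi_t^*(xH)=\mathsf P(X_0^i=x\mid\mathcal Z_t)=\tfrac12 .
$$

Hence $X_0$ is independent of $Z_t$ for every $t$. But as $t\downarrow0$, $t^{-1}\mathsf E[Z_t\mid X_0=x]\to h(x)$ and $t^{-1}\mathsf E[Z_t\mid X_0=y]\to h(y)$. This is a contradiction. ∎
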